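# Sparse Event Detection at the Shannon Limit via Path Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine to first order, at high signal to noise ratio (SNR), how many sensors are needed to detect $k$ binary events on a planar grid of $n$ sites when the measurement matrix is dictated by deterministic path loss. Such a matrix has only two random parameters per row, namely the coordinates of the sensor. We prove that it is nevertheless a capacity-achieving analog fountain code. If the noise level is $2^{-p}$ and $p$ exceeds a fixed power of $\log(n/k)$, then $(1+o(1))\,p^{-1}\log_2\binom nk$ randomly dropped sensors suffice, and no deployment can do with fewer. This holds for every path-loss exponent, with no fading and almost the smallest possible coverage radius. Recovery is exact once $p$ exceeds a fixed power of $\log n$, even with a single sensor. The main tool is a projection theorem for analytic functions that allows tangencies of polynomially growing order. For a fixed sparsity order and a fixed high SNR, we also give a linear-time decoder that approaches the limit.

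## I. Introduction

Binary compressive sensing (CS) asks for a $k$-sparse vector $\mathbf b\in\{0,1\}^n$ given $m$ noisy linear measurements. A measurement carries at most about $\frac12\log \mathrm{SNR}$ bits, so every scheme needs

$$m\gtrsim \frac{2\log\binom nk}{\log \mathrm{SNR}}. \tag{1}$$

Matrices with independent Gaussian entries attain (1) in broad regimes [3], and sparse Gaussian matrices obey a similar law [4].

In a wireless sensor network (WSN), the matrix cannot be chosen. Shirvanimoghaddam, Li, Vucetic and Yuan [1] proposed to regard the network itself as an analog fountain code [2], with sensors as coded symbols and channel gains as weights. They noted that weights with distinct subset sums let one measurement determine many binary variables, and they appealed to fading for this property. Their practical model, however, has the deterministic gains $d^{-\alpha/2}$, where $d$ is the distance from event to sensor. Their count of measurements is for random graphs, and it does not say whether these physical weights form a good code.

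The usual tools do not settle this question. The entries of a row are functions of one point in the plane, and neighboring columns are strongly correlated. Rachlin, Negi and Khosla [5] bounded the sensing capacity from below by an optimization over joint types, including for sensors with a contiguous field of view. Aeron, Zhao and Saligrama [6] gave upper bounds for contiguous sampling. Resolution limits for received-signal-strength matrices were studied in [7], and identifiability of binary spike trains under exponential weights in [8]. To our knowledge, (1) has not been shown to be achievable under deterministic path loss.

In this paper, we prove that it is. The difficulty is that the fields of two event patterns can be tangent to high order. They then agree to within the noise on a large set of sensor positions, and a union bound over pairs certifies only a vanishing fraction of the bits in a reading. We show that such tangencies cannot occur often enough to matter.

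This is a restricted projection problem. For a fixed order of tangency, sharp results were proved by Gan, Guo and Wang [9] and by Zahl [10]. They are asymptotic in the resolution with the order held fixed, whereas here the order grows as a power of the number of bits. We prove a theorem that covers this range. Lifting curves to a space of derivatives is an idea from [10], [11], and bisecting many cells by one polynomial and counting its zeros along translates is from Guth [12]. Our separation estimate uses peaked Chebyshev polynomials, as in [13], [14].

Logarithms are in base 2, and $h$ is the binary entropy function. The letters $C,c$ denote positive constants that may change from line to line and depend only on the fixed parameters of the statement at hand. All estimates assume that $p$ is large enough. Table I lists the main symbols.

Section II defines the model and states the main result. Section III analyzes one reading, and Section IV analyzes the network. Section V discusses decoding complexity and limitations, and Section VI concludes. The remaining proofs are in the appendices.

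**Table I. Notation Summary**

| Notation | Description |
|---|---|
| $n,\ k,\ m$ | Numbers of sites, active events and sensors |
| $s=k/n$ | Sparsity order |
| $H_0=\log\binom nk$ | Entropy of the event vector |
| $\alpha,\ R_s$ | Path-loss exponent and coverage radius |
| $p=\log(1/\sigma)$ | Precision of a reading, in bits |
| $\tau=p^{1/1000}$ | Slack parameter |
| $R=\lfloor p^{0.505}s^{-1/2}\rfloor$ | Block side |

## II. Sparse Event Detection under Path Loss

### A. Problem Definition

We use the grid model of [1, Sec. VI]. The monitoring region is $[0,N]^2$, and the $n=N^2$ *sites* are the centers of its unit cells. The event vector $\mathbf b$ is uniform among binary vectors of weight $k$, where $1\le k\le n/2$. It generates the field

$$F_{\mathbf b}(x)=\sum_{\zeta:\,|x-\zeta|\le R_s} b_\zeta\,|x-\zeta|^{-\alpha/2}.$$

Sensor $j$, located at $x_j$, reports $F_{\mathbf b}(x_j)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Thus $p=\frac12\log\mathrm{SNR}$ for an event at unit distance. The sink knows the positions, which are independent of $\mathbf b$. In *random deployment* they are independent and uniform in the region. An *error* is a site that is missed or falsely detected.

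### B. The Number of Sensors

**Theorem 1.** *Fix $\alpha>0$ and $0<\epsilon<1$. There are $p_0$ and $\delta>0$ such that the following holds for all $n,k,m$, all $p\ge p_0$, and all radii with*

$$p^{0.51}s^{-1/2}\le R_s\le 2^{\tau}. \tag{2}$$

*(a) If $mp\ge(1+\epsilon)H_0$, then under random deployment the sitewise maximum a posteriori (MAP) decoder makes at most $k2^{-\tau}$ errors on average.*

*(b) If $mp\le(1-\epsilon)H_0$, then under any deployment every decoder makes at least $\delta k$ errors on average.*

Theorem 1 is proved in Section IV. Random deployment uses no knowledge of $k$ or $\sigma$, so the scheme is rateless: one adds sensors until their total precision exceeds the entropy of the events.

For fixed $s$ and large $n$, the critical sampling ratio $m/n$ is therefore asymptotic to $2h(s)/\log\mathrm{SNR}$. At this ratio, a radius of order $p^{1/2}$ is needed merely to cover most sites. The lower limit in (2) is thus nearly the best possible.

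**Corollary 1.** *Suppose the field is not truncated, $p\ge\max\{p_0,(2\log n)^{1000}\}$, and $mp\ge(1+\epsilon)H_0$. Then $m$ randomly deployed sensors recover $\mathbf b$ exactly with probability at least $1-1/n$.*

Indeed, $R_s=2^\tau\ge n^2$ satisfies (2) and exceeds the diameter of the region, and $k2^{-\tau}\le1/n$. The case $m=1$ is a noise-robust, average-case form of the distinct subset sum condition of [1]. It says that most $k$-term sums of the gains at a random point are as well separated as counting allows, to first order in the exponent.

## III. Analysis of a Single Reading

### A. Crossings of Polynomial Curves

Let $\gamma_b:\mathbb R\to\mathbb R^w$ be finitely many polynomial curves of degree at most $d$, where $d\ge1$. Let $A\ge2$ and $\kappa,M\ge1$. Consider $K$ consecutive closed unit intervals, and for each of them designate at most $M$ curves as *anchors*. For such an interval $J$, call $(b,b',J)$ a *crossing* if $\gamma=\gamma_{b'}-\gamma_b$ satisfies two conditions:

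1. On $J$ we have $\|\gamma\|_\infty\le A$, and $\|\gamma_b-\gamma_{b_0}\|_\infty\le A$ for some anchor $b_0$ of $J$.
2. $\int_J|\omega\cdot\gamma'|\ge\|\omega\|_1/\kappa$ for every $\omega\in\mathbb R^w$.

The next lemma says that crossings are rare when there are few anchors.

**Lemma 1.** *For each $b$ one can mark a fraction at most*

$$\kappa\,(dA)^{Cw}\,(M/K^w)^{1/(w+1)}$$

*of the intervals so that, in every crossing $(b,b',J)$, the interval $J$ is marked for $b$ or for $b'$. The constant $C$ is absolute.*

The proof is in Appendix A. The exponent corresponds to that of the tangency bound in [10]. What matters here is that the loss is only exponential in $w$.

### B. The Information in One Evaluation

Let $\mathcal A$ be the class of holomorphic functions on $\{|z_1|,|z_2|<20\}$ that are bounded by 1 and real at real points. Write $\|f\|=\sup_{|z_1|,|z_2|\le1}|f|$.

**Theorem 2.** *Let $(f_b)_{b\in\mathcal B}$ be a finite family in $\mathcal A$, and let $\nu$ be any probability distribution on $\mathcal B$. For each $x\in[0,1]^2$, partition $\mathcal B$, measurably in $x$, into cells within which the values $f_b(x)$ differ by at most $2^{-p}$. Let*

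$$(D,a)=(p^{0.4},\ p-p^{0.95})\qquad\text{or}\qquad (D,a)=(p^{0.51},\ p^{0.9}).$$

*If $p$ exceeds an absolute constant, there is a set $\mathcal E\subset\mathcal B\times[0,1]^2$ with $(\nu\times\mathrm{Leb})(\mathcal E)\le2^{-p^{1/4}}$ and the following property. If $b,b'$ share a cell $Q$ at $x$, if $\|f_b-f_{b'}\|\ge2^{-D}$, and if neither $(b,x)$ nor $(b',x)$ lies in $\mathcal E$, then $\nu(Q)\le2^{-a}$.*

The proof is in Appendix B. As an example, take fewer than $2^{p-p^{0.95}}$ functions that are pairwise $2^{-p^{0.4}}$ apart. One value at a random point, rounded to $p$ bits, then identifies almost all of them. Evaluation is thus an asymptotically optimal hash, although a given pair may collide with probability $2^{-O(p^{0.6})}$.

### C. Separation of Path-Loss Fields

Assume (2) from now on. Tile the region by *patches*, which are squares of side $\ell=2^{-\lceil7\tau\rceil}$. A patch is *regular* if it is at distance at least $2^{-3\tau}$ from every site and meets none of the circles $|x-\zeta|=R_s$. At most $CR_s$ of these circles meet a given unit cell. Hence a fraction at most $C2^{-6\tau}$ of the patches in each unit cell is irregular.

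For a regular patch with lower left corner $x_0$, put

$$f_{\mathbf b}(z)=2^{-(6+2\alpha)\tau}F_{\mathbf b}(x_0+\ell z),\qquad z\in[0,1]^2.$$

Two event vectors need not be separated well enough for the first case of Theorem 2. The following lemma shows that, for typical vectors, the second case then applies and little uncertainty remains.

**Lemma 2.** *Fix a regular patch, and let $\mathcal D$ be the set of sites within $3R$ of $x_0$. Every $f_{\mathbf b}$ extends to a member of $\mathcal A$. There are a set of typical event vectors, of probability at least $1-C2^{-6\tau}$, and at most $p$ functions of $\mathbf b$, called signatures, such that:*

1. *If typical $\mathbf b,\mathbf b'$ differ on $\mathcal D$, then $\|f_{\mathbf b}-f_{\mathbf b'}\|\ge2^{-p^{0.51}}$.*
2. *If $\|f_{\mathbf b}-f_{\mathbf b'}\|<2^{-p^{0.4}}$, then some signature has the same value at $\mathbf b$ and $\mathbf b'$.*
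3. *The typical vectors with a given value of a given signature have at most $2^{p^{0.87}}$ restrictions to $\mathcal D$.*

*Typicality and signatures depend only on the sites within $R_s$ of $x_0$.*

The proof is in Appendix C.

## IV. Performance Analysis of the Network

In this section, we prove Theorem 1. Let $\mathbf b'$ be a fresh sample from the posterior law of $\mathbf b$ given the positions and readings. Exchanging $\mathbf b$ and $\mathbf b'$ preserves their joint law with the positions and readings. The sitewise MAP decoder makes no more errors on average than $\mathbf b'$, so for part (a) it suffices to bound the expected Hamming distance between $\mathbf b$ and $\mathbf b'$.

### A. Blocks and Labels

If $N<2R$, the whole region is one *block*. Otherwise, cut it into a grid of rectangular blocks with integer sides between $R$ and $2R$. Let $n_B$ be the number of blocks and $|B|$ the number of sites in block $B$. Each block has diameter less than $3R$, and $n_B\max|B|\le4n$. Put

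$$H_B=H_0|B|/n,\qquad \mu_B=\lceil(1+\epsilon/2)H_B/p\rceil .$$

Since $H_0\le k\log(e/s)$ and $1/s\le2^{2\tau}$, we have $\mu_B\le p^{0.02}$. The first $\mu_B$ sensors that fall in $B$ are *selected*.

Call a restriction of an event vector to $B$ *light* if its weight is at most $(1+\epsilon/8)s|B|$. There are at most $2^{(1+\epsilon/4)H_B}$ light restrictions. For a single block this is immediate. For several blocks, the entropy bound on binomial sums and the concavity of $h$ give at most $2^{(1+\epsilon/8)|B|h(s)}$. The claim follows because $nh(s)\le H_0+\log(8k)$ and $H_0\ge k\ge p$.

For an offset $o\in[0,1)$, define the quantized noiseless reading

$$q_j(\mathbf b)=\lfloor 2^{p-6\tau}F_{\mathbf b}(x_j)+o\rfloor .$$

A block is *bad* if any of the following happens:

- It contains fewer than $\mu_B$ sensors.
- The restriction of $\mathbf b$ or $\mathbf b'$ to it is not light.
- One of its selected sensors lies in an irregular patch, or in a patch for which $\mathbf b$ or $\mathbf b'$ is not typical.
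- One of its selected sensors has $q_j(\mathbf b)\ne q_j(\mathbf b')$.

The first two events are impossible for a single block. Otherwise $H_B\ge s|B|\ge p^{1.01}/2$, and Chernoff's bound, which also holds without replacement [18], gives them probability at most $2^{-cp^{0.01}}$. The third has probability at most $C\mu_B2^{-6\tau}$, because each of $\mathbf b,\mathbf b'$ is independent of the positions.

Given the positions, $\mathbb E|F_{\mathbf b}(x_j)-F_{\mathbf b'}(x_j)|\le2\sigma$. For uniform $o$, the fourth event therefore has probability at most $2\mu_B2^{-6\tau}$. We can thus fix $o$ so that the expected number of bad blocks is at most

$$U_0=n_B2^{-5\tau}.$$

Give every other block one of three labels:

- *Equal*, if $\mathbf b=\mathbf b'$ on the block.
- *Far*, if it is not equal and $\|f_{\mathbf b}-f_{\mathbf b'}\|\ge2^{-p^{0.4}}$ in the patch of each of its selected sensors.
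- *Close*, otherwise. This label also records the rank of the first selected sensor that violates the inequality, and the index of the first signature of its patch on which $\mathbf b$ and $\mathbf b'$ agree.

Let $W$ be the list of all labels, including "bad", and let $U$ be the expected number of far or close blocks. A block has at most $p^2$ possible labels. Apply $h(\pi)\le5\tau\pi+\log(1+2^{-5\tau})$ to the probability $\pi$ that a block is not labeled equal, and sum over blocks. This gives

$$H(W)\le7\tau(U+U_0). \tag{3}$$

### B. Revealing the Sensors

Let $V_0$ consist of the patches of all sensors, the list $W$, the restriction of $\mathbf b$ to the equal blocks, and the values of the signatures recorded for the close blocks. By the count of light restrictions and Lemma 2,

$$H(\mathbf b\mid V_0)\le \mathbb E\Big[\sum_{B\text{ far}}(1+\tfrac\epsilon4)H_B+\sum_{B\text{ close}}p^{0.87}\Big]+4R^2U_0. \tag{4}$$

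Call a sensor *used* if it is selected in a far or close block. This is determined by $V_0$. Let $\xi_j\in[0,1]^2$ be the rescaled position of sensor $j$ within its patch. Obtain $V_j$ from $V_{j-1}$ by adding $\xi_j$ and, if sensor $j$ is used, $q_j(\mathbf b)$. Every $V_j$ is unchanged when $\mathbf b$ and $\mathbf b'$ are exchanged. Let $\nu_j$ be the law of $\mathbf b$ given $V_{j-1}$.

Conditioning on $W$ biases the positions, and we must bound this bias. Let $\Delta_j$ be the expected relative entropy of the law of $(\mathbf b,\xi_j)$ given $V_{j-1}$, with respect to $\nu_j\times\mathrm{Leb}$. Knowing $(\mathbf b,V_{j-1})$ is the same as knowing $\mathbf b$, the patches, $W$, and $\xi_1,\dots,\xi_{j-1}$. The vector $\xi$ is uniform and independent of $\mathbf b$ and the patches. The chain rule therefore gives

$$\sum_j\Delta_j=I(\xi;W\mid\mathbf b,\text{patches})\le H(W). \tag{5}$$

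For a used sensor, apply Theorem 2 conditionally on $V_{j-1}$, with distribution $\nu_j$ and the cells defined by $q_j$. Take the first case of the theorem in far blocks and the second in close blocks. The required separation of $\mathbf b$ and $\mathbf b'$ holds by definition in a far block, and by Lemma 2 in a close block. Let $\mathcal E_j$ be the exceptional set, and say that sensor $j$ *fails* if $(\mathbf b,\xi_j)$ or $(\mathbf b',\xi_j)$ lies in it.

For distributions $P,P_0$ and an event $\mathcal E$, the variational formula for relative entropy gives

$$p^{0.2}P(\mathcal E)\le D(P\|P_0)+\log\big(1+2^{p^{0.2}}P_0(\mathcal E)\big).$$

For $P_0=\nu_j\times\mathrm{Leb}$ and $\mathcal E=\mathcal E_j$, the last term is at most $1/p$. At most $p^{0.02}U$ sensors are used on average. By (3), (5) and exchangeability,

$$\mathbb E[\text{number of failures}]\le16\,\tau p^{-0.2}(U+U_0). \tag{6}$$

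### C. The Entropy Balance

Let $Q_j$ be the cell of $\mathbf b$ at a used sensor $j$. The law $\nu_{j+1}$ is supported on $Q_j$, so $D(\nu_{j+1}\|\nu_j)\ge-\log\nu_j(Q_j)$. Moreover, $\mathbb E\,D(\nu_{j+1}\|\nu_j)=H(\mathbf b\mid V_{j-1})-H(\mathbf b\mid V_j)$. Summing over $j$ and using Theorem 2 and (6), we obtain

$$H(\mathbf b\mid V_0)\ge\mathbb E\Big[\sum_{B\text{ far}}\mu_B(p-p^{0.95})+\sum_{B\text{ close}}p^{0.9}\Big]-16\tau p^{0.8}(U+U_0). \tag{7}$$

Each far or close block contributes at least $p^{0.9}/2$ more to (7) than to (4). For a far block, this uses $H_B\le\mu_Bp/(1+\epsilon/2)$. Hence

$$\tfrac12p^{0.9}U\le4R^2U_0+16\tau p^{0.8}(U+U_0). \tag{8}$$

Since $R^2\ge p$, it follows that $U+U_0\le R^2U_0$. The expected number of errors is then at most

$$\max|B|\,(U+U_0)\le4nR^22^{-5\tau}\le4k\,p^{1.01}s^{-2}2^{-5\tau}\le k2^{-\tau},$$

where the last step uses (2). This proves part (a).

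### D. The Converse

Fix the positions. Every site other than the one nearest to a given sensor is at distance at least $1/2$ from it, so these sites have total gain at most $CR_s^2$. After conditioning on the nearest site, we see that the reading carries at most

$$1+\tfrac12\log(1+CR_s^4\sigma^{-2})\le p+3\tau$$

bits about $\mathbf b$. The readings are independent given $\mathbf b$. Under the hypothesis of (b), they therefore leave conditional entropy at least $\epsilon H_0/2$.

On the other hand, a decoder with at most $\delta k$ expected errors bounds this entropy by

$$nh(\delta s)\le\delta k\log\frac{e}{\delta s}\le\delta\Big(1+\log\frac e\delta\Big)H_0,$$

because $H_0\ge k\log(1/s)\ge k$. For small $\delta$ this is a contradiction, which proves part (b). ∎

## V. Practical Considerations

The MAP decoder takes exponential time in general. When the coverage radius is moderate, it can be run separately in small windows without adding sensors.

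**Corollary 2.** *In Theorem 1(a), suppose also that $s\ge s_0>0$, $R_s\le p$, and $p\ge p_0(\alpha,\epsilon,s_0)$. There is a decoder that uses at most $(n+m)2^{p^4}$ real operations and makes at most $kp^{-1/3}$ errors on average.*

The proof is in Appendix D. The running time is linear at each fixed SNR. Hence the Shannon limit can be approached arbitrarily closely in linear time, with an arbitrarily small fraction of errors. We do not give an efficient decoder for exact recovery.

These are first-order results at high SNR. We have not optimized the exponents, and $p_0$ is far beyond any practical value. Condition (2) also requires $p$ to exceed a power of $\log(n/k)$. Finally, events must lie on the grid, and the sink must know the positions and the path-loss law to a precision comparable with the noise. What the results establish is that the rigidity of path-loss gains costs nothing in the leading term of (1).

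## VI. Conclusion

In this paper, we showed that randomly deployed sensors under deterministic path loss detect sparse binary events with the asymptotically minimal number of readings. No fading, weight design or sensor placement is needed. The analogy between sensor networks and analog fountain codes proposed in [1] thus extends to achieving capacity at high SNR. The main step was a general theorem showing that evaluation at one random point is a nearly optimal hash for a separated family of analytic functions.

## Appendix A: Proof of Lemma 1

We use two classical facts. The first is the polynomial ham sandwich theorem [15], [12]: if $S<\binom{\Delta+w+1}{w+1}$, then any $S$ bounded open sets in $\mathbb R^{w+1}$ are simultaneously bisected by the sign of a nonzero polynomial of degree at most $\Delta$.

The second comes from Markov's moment problem [16]: every measurable $\psi:J\to[0,1]$ has the same moments of orders $0,\dots,d-1$ as the indicator of a union of at most $d$ intervals. To see this, note that the moment vectors of orders $0,\dots,d$ form a compact convex set. Increase the last coordinate until the boundary is reached. A boundary point maximizes $\int\psi P$ for some nonzero polynomial $P$ of degree at most $d$, so it comes from the indicator of $\{P>0\}$.

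For each interval $J$ and each of its anchors $b_0$, consider the tube

$$\{(u,\gamma_{b_0}(u)+\xi):u\in\operatorname{int}J,\ \xi\in(0,1)^w\},$$

which has volume 1. Bisect all these tubes by a polynomial $\Psi$ of degree at most $\Delta=\lceil(w+1)(KM)^{1/(w+1)}\rceil$.

Let $Z_{b,J}$ be the set of $\xi\in[-10dA,10dA]^w$ for which $u\mapsto\Psi(u,\gamma_b(u)+\xi)$ has a zero in $J$. For almost every $\xi$, this is a nonzero polynomial of degree at most $d\Delta$. Therefore

$$\sum_J|Z_{b,J}|\le2d\Delta(20dA)^w.$$

Put $T=\lceil3A\kappa\rceil$ and $\eta=(6A)^{-w}/(64dT)$. Mark $J$ for $b$ if $|Z_{b,J}|\ge\eta$. The fraction of marked intervals then obeys the stated bound.

Suppose that $(b,b',J)$ is a crossing and $J$ is marked for neither curve. Let $S^\pm$ be the set of $\xi\in[-A-1,A+1]^w$ for which $\Psi(u,\gamma_b(u)+\xi)$ has sign $\pm$ throughout $J$. The translates of $\gamma_b$ by this cube cover the tube of the anchor, so $|S^\pm|\ge\frac12-\eta\ge\frac14$. By averaging, some $y\in[-3A,3A]^w$ satisfies

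$$|\{\xi\in S^+:\xi+y\in S^-\}|\ge(6A)^{-w}/16=4dT\eta. \tag{9}$$

The compact convex set $\{\int_J\psi\gamma':|\psi|\le1\}$ has support function $\omega\mapsto\int_J|\omega\cdot\gamma'|$. It therefore contains $[-1/\kappa,1/\kappa]^w$, and in particular $y/T$. Apply the moment fact to the positive and negative parts of $\psi$. This writes $y/T$ as a sum of at most $2d$ chords $\gamma(u_2)-\gamma(u_1)$ with $u_1,u_2\in J$. Repeating them $T$ times leads from $\xi$ to $\xi+y$ in at most $2dT$ steps.

Consider one step, from $\xi'$ to $\xi''=\xi'+\gamma(u_2)-\gamma(u_1)$. The curve $\gamma_{b'}+\xi'-\gamma(u_1)$ meets $\gamma_b+\xi'$ at time $u_1$ and meets $\gamma_b+\xi''$ at time $u_2$. So if $\Psi$ is positive along $\gamma_b+\xi'$, it is positive along $\gamma_b+\xi''$, unless

$$\xi'-\gamma(u_1)\in Z_{b',J}\qquad\text{or}\qquad\xi''\in Z_{b,J}.$$

All offsets that occur have norm at most $(A+1)+3A+4dA+A\le10dA$, so they lie in the cube used to define these sets.

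For every $\xi$ in the set in (9), one of the exceptions must occur. That set is thus covered by $2dT$ translates of $Z_{b,J}$ and $2dT$ translates of $Z_{b',J}$. Its volume is less than $4dT\eta$, a contradiction. ∎

## Appendix B: Proof of Theorem 2

We use a standard shifting fact [17]. Suppose two vectors in $\mathbb R^S$ differ by less than $1/(S+1)$ in each coordinate. Then for some $\iota\in\{0,\dots,S\}$, adding $\iota/(S+1)$ to every coordinate and rounding down gives the same result for both. This is because each coordinate rules out at most one $\iota$.

We also use Markov's inequality: on a unit interval, a polynomial of degree at most $d$ satisfies $\sup|P'|\le2d^2\sup|P|$.

Call a cell *heavy* if its mass exceeds $2^{-a}$. Let $\mathcal E$ consist of the pairs $(b,x)$ whose cell is heavy and has at least half of its mass on indices $b''$ with $\|f_{b''}-f_b\|\ge2^{-D-1}$. The triangle inequality gives the property in the theorem. It remains to bound the measure of $\mathcal E$.

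Draw $(b,x)$ from $\nu\times\mathrm{Leb}$, and draw $b'$ from $\nu$ conditioned on the cell of $b$. Then $(b',x)$ also has law $\nu\times\mathrm{Leb}$. The measure of $\mathcal E$ is at most twice the probability that the cell is heavy and $\|f_b-f_{b'}\|\ge2^{-D-1}$.

**Step 1: Reduction to a line.** The Taylor coefficients of $f_{b'}-f_b$ at $x$ of total degree $l$ are at most $2\cdot19^{-l}$. The unit polydisc is within distance 2 of $x$ in each coordinate, so the terms with $l>D$ contribute at most $2^{-D-2}$ there. On the event above, some coefficient of degree $l\le D$ therefore has modulus at least $2^{-CD}$.

By Lagrange interpolation, there is a slope $\lambda\in\{0,1/\lceil D\rceil,\dots,1\}$ for which the $l$th Taylor coefficient in direction $(1,\lambda)$ also has modulus at least $2^{-CD}$. For each slope, the segments $t\mapsto(t,e_0+\lambda t)$, with $t\in[0,1]$ and $e_0\in[-1,1]$, cover the square with Jacobian 1. At points outside the square, use singleton cells.

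Truncate the Taylor series of $f_b$ at the origin at degree $d=\lceil p\rceil$. The error is at most $2^{-2p}$ on the polydisc of radius 3. Let $P_b(t)$ be the restriction of the truncation to a segment. For the slope found above, $G=P_{b'}-P_b$ satisfies

$$\sup_{[0,1]}|G|\le4,\qquad|G(t)|\le2^{1-p},\qquad\max_{l\le D}|G^{(l)}(t)|\ge2^{-CD}. \tag{10}$$

At the cost of a factor $2(D+2)$, we may fix a segment, take $t$ uniform in $[0,1]$, and bound the probability that the cell is heavy and (10) holds.

**Step 2: Choice of scales.** For a triple $(b,b',t)$ satisfying (10), define

$$\phi(v)=\min_{j\ge0}\big(jv-\log|G^{(j)}(t)|\big),$$

and let $r(v)$ be the least minimizer. Then $\phi$ is concave, and $r$ is its nonincreasing right derivative. One may think of $r(v)$ as the order of tangency seen at length $2^{-v}$.

For $v\ge v_*=\lceil5\log d\rceil$, Markov's inequality gives $\log|G^{(j)}(t)|\le2+jv/2$. With (10), this yields

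$$r(v)v/2-2\le\phi(v)\le Dv+CD,\qquad r(v)\le3D,\qquad\phi(2d)\ge p-2.$$

Let $\mathcal V$ be the set of integers in $[v_*+3,2d]$, and put $g(v)=1+r(v-3)-r(v+3)$. It follows that

$$\sum_{v\in\mathcal V}r(v)\ge p-CD\log p,\qquad\sum_{v\in\mathcal V}(g(v)-1)\le18D. \tag{11}$$

We now choose $L\le p^{0.1}$ scales $v_1<\dots<v_L$ in $\mathcal V$ and integers $w_i\ge1$. Writing $v_0=0$, $g_i=g(v_i)$ and $r_i=r(v_i)$, we require $g_iw_i\le r_i$ and

$$\sum_i a_i\ge a+p^{0.3},\qquad a_i=w_i\big(v_i-v_{i-1}-g_iw_i\log^2p-p^{0.3}\big). \tag{12}$$

*The case $D=p^{0.4}$.* Let $\chi=1+p^{-1/12}$. For each integer $l\ge0$, take the largest $v\in\mathcal V$ with $g(v)=1$ and $r(v)\ge\chi^l$, if there is one. These are the $v_i$, and there are at most $p^{0.1}$ of them. Put $w_i=r_i$.

Every $v\in\mathcal V$ with $g(v)=1$ and $r(v)\ge1$ lies in an interval $(v_{i-1},v_i]$ with $w_i\ge r(v)/\chi$. By (11),

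$$\sum_i w_i(v_i-v_{i-1})\ge p-p^{11/12}-CD^2.$$

The other terms in the $a_i$ total at most $Cp^{0.9}\log^2p$. This proves (12).

*The case $D=p^{0.51}$.* The scales up to $p^{0.485}$ contribute at most $3p^{0.995}$ to the first sum in (11). Hence some $\bar v>p^{0.485}$ in $\mathcal V$ has $\bar v\,r(\bar v)\ge cp/\log p$. By (11), we can choose $v_1\in[\bar v/2,\bar v]$ with $g_1\le1+36D/\bar v\le Cp^{0.025}$. Take $L=1$ and

$$w_1=\lfloor\min(r_1,p^{0.48})/g_1\rfloor.$$

If $g_1=1$, then $w_1\ge1$. If $g_1>1$, then $\bar v\le36D$, so $r_1\ge p^{0.48}$ and again $w_1\ge1$. In both cases $a_1\ge w_1v_1/2\ge cp^{0.94}$, which proves (12).

**Step 3: Lifting to curves.** Fix $i$ and omit the subscript. Put $\varphi=\lfloor\phi(v)\rfloor$ and $\partial_jP=2^{\varphi-jv}P^{(j)}$. Then $|\partial_jG(t)|\le1$ for all $j$, and $|\partial_rG(t)|\ge\frac12$. By Taylor's formula, $|\partial_jG|<3$ on the dyadic interval of length $2^{-v}$ containing $t$.

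Compare the $j$th term in the definition of $\phi$ with $\phi(v-3)$ and with $\phi(v+3)$. This gives

$$\frac{|\partial_jG(t)|}{|\partial_rG(t)|}\le\min\big\{8^{\,r(v-3)-j},\ 8^{\,j-r(v+3)}\big\}.$$

Both $r(v-3)$ and $r(v+3)$ are within $g-1$ of $r$. For $j=r+gl$ with $l\ne0$, the ratio is therefore at most $8^{-|l|}$.

Define the curves

$$\gamma_b(u)=\big(\partial_{r-gl}P_b(2^{-v}u)\big)_{l=1}^{w}.$$

Let $\gamma=\gamma_{b'}-\gamma_b$, and let $J$ be the image of the dyadic interval under $u=2^vt$. Given $\omega\in\mathbb R^w$, let $l_0$ index its coordinate of largest modulus. The derivative of order $gl_0$ of $\omega\cdot\gamma$ at $2^vt$ is $\sum_l\omega_l\,\partial_{r+g(l_0-l)}G(t)$. Its modulus is at least $\frac12(1-\frac27)\|\omega\|_\infty$. Markov's inequality now gives

$$\int_J|\omega\cdot\gamma'|\ge\|\omega\|_1/\kappa,\qquad\kappa=3w(2d^2)^{gw}. \tag{13}$$

Let $t_0$ be the left endpoint of the dyadic interval. The shifting fact provides a shift $\iota$ for which the vector

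$$\Big(\frac{\partial_jP_b(t_0)}{3(d+2)}\Big)_{j=0}^{d}$$

has the same rounding for $b$ and $b'$. Call this the *$i$th rounding*. By Taylor's formula, any two indices with the same $i$th rounding have curves within $A=9(d+2)$ of each other on $J$.

**Step 4: Counting.** The *record* of the triple is $(v_i,\varphi_i,r_i,g_i,w_i,\iota_i)_{i\le L}$. Its entries are integers of modulus at most $Cp^2$, so there are at most $2^{p^{0.2}}$ records. Fix one. It defines curves and roundings for all indices and all $t$.

Let $\Pi_i(b,t)$ be the class of indices that share their first $i$ roundings with $b$, and put $\Pi_0=\mathcal B$. This class depends on $t$ only through its dyadic interval of length $2^{-v_i}$.

A triple with the fixed record has $b'\in\Pi_L(b,t)$. Given $(b,t)$ with a heavy cell, this has probability at most $2^a\nu(\Pi_L)$. Hence the triples with $\nu(\Pi_L)\le2^{-a-p^{0.3}}$ contribute at most $2^{-p^{0.3}}$. For every remaining triple, (12) gives an $i$ with

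$$\nu(\Pi_i)>2^{-a_i}\nu(\Pi_{i-1}). \tag{14}$$

In particular, $a_i>0$.

Fix such an $i$, a dyadic interval of length $2^{-v_{i-1}}$, and a class $\Pi_{i-1}$ over that interval. The interval has $K=2^{v_i-v_{i-1}}$ dyadic subintervals of length $2^{-v_i}$. Over each of them, at most $M=2^{a_i}$ subclasses satisfy (14). Choose one anchor in each such subclass. By Step 3, every triple with the fixed record that satisfies (14) gives a crossing.

Apply Lemma 1 to the curves of the class. For each curve, it marks a fraction at most

$$p^{Cg_iw_i}\,2^{-(g_iw_i\log^2p+p^{0.3})/2}\le2^{-p^{0.3}/2}$$

of the subintervals. Do this for all intervals and classes. Both $(b,t)$ and $(b',t)$ have law $\nu\times\mathrm{Leb}$, so the triples satisfying (14) for this $i$ have probability at most $2\cdot2^{-p^{0.3}/2}$.

Summing over $i$ and over records, we obtain

$$(\nu\times\mathrm{Leb})(\mathcal E)\le4(D+2)\,2^{p^{0.2}}(2p^{0.1}+1)\,2^{-p^{0.3}/2}\le2^{-p^{1/4}}.\qquad∎$$

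## Appendix C: Proof of Lemma 2

Identify the plane with $\mathbb C$, with origin $x_0$. Put $Z=z_1+\mathrm iz_2$ and $\tilde Z=z_1-\mathrm iz_2$. The gain of a site $\zeta$ in range is

$$|\zeta|^{-\alpha/2}(1-\ell Z/\zeta)^{-\alpha/4}(1-\ell\tilde Z/\bar\zeta)^{-\alpha/4}. \tag{15}$$

Since $|\zeta|\ge2^{-3\tau}$, this is holomorphic for $|z_1|,|z_2|<20$ and bounded there by $C2^{3\alpha\tau/2}$. The set of sites in range is constant on the patch and has at most $C2^{2\tau}$ members. Hence $f_{\mathbf b}\in\mathcal A$.

For $\zeta_0\in\mathcal D$ and $0<\theta\le\frac12$, define the *cap*

$$\mathcal C_\theta(\zeta_0)=\{\text{sites }\zeta\ne\zeta_0:\ |\zeta|\ge|\zeta_0|,\ \operatorname{Re}(\zeta_0/\zeta)>1-\theta^2\}.$$

**Step 1: Isolating the nearest difference.** Suppose $\mathbf b$ and $\mathbf b'$ differ on $\mathcal D$, and let $\zeta_0$ be a differing site nearest to the origin. Suppose they differ at no more than $t$ sites of $\mathcal C_\theta(\zeta_0)$, where $t\ge1$. We claim that $G=f_{\mathbf b}-f_{\mathbf b'}$ satisfies

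$$\|G\|\ge2^{-Ct\tau^2/\theta}. \tag{16}$$

Sums and products in this step run over differing sites in range. These include $\zeta_0$, because $4R\le R_s$. Put $u_\zeta=\zeta_0/\zeta$. Then $|u_\zeta|\le1$, and $|1-u_\zeta|\ge1/R_s\ge2^{-\tau}$ for $\zeta\ne\zeta_0$.

The $i$th Taylor coefficient of $(1-z)^{-\alpha/4}$ is at least $c/(i+1)$. Expand (15) and apply Cauchy's estimate on $|Z|=|\tilde Z|=1$. This gives

$$\Big|\sum_\zeta(b_\zeta-b'_\zeta)|u_\zeta|^{\alpha/2}u_\zeta^i\bar u_\zeta^j\Big|\le2^{C\tau(i+j+1)}\|G\|. \tag{17}$$

Let $T_q$ be the Chebyshev polynomial of degree $q=\lceil6t\tau/\theta\rceil$, and set

$$P(u)=\frac{T_q(\operatorname{Re}u+\theta^2)}{T_q(1+\theta^2)}\prod_{\zeta\in\mathcal C_\theta(\zeta_0)}\frac{u-u_\zeta}{1-u_\zeta}.$$

Then $P(1)=1$, and $P(u_\zeta)=0$ at the differing sites of the cap. Since $T_q(1+\theta^2)\ge2^{q\theta-1}$, every other differing site has $|P(u_\zeta)|\le2^{1-6t\tau+(\tau+1)t}$. It follows that

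$$\Big|\sum_\zeta(b_\zeta-b'_\zeta)|u_\zeta|^{\alpha/2}P(u_\zeta)\Big|\ge\tfrac12.$$

As a polynomial in $u$ and $\bar u$, $P$ has degree at most $2q$, and the moduli of its coefficients sum to at most $2^{Cq}$. Together with (17), this proves (16).

**Step 2: Sizes of caps.** Let $\zeta\in\mathcal C_\theta(\zeta_0)$, and write $y=\zeta-\zeta_0\in\mathbb Z^2\setminus\{0\}$. We have $|\zeta|\le|\zeta_0|/(1-\theta^2)$ and $|1-\zeta_0/\zeta|^2\le2\theta^2$. Therefore

$$|y|\le6R\theta,\qquad0\le2\langle\zeta_0,y\rangle+|y|^2\le CR^2\theta^2. \tag{18}$$

For $\theta_2=p^{-0.505}$, the first bound shows that every cap has at most $C/s$ sites.

Now take $\theta=\theta_1=p^{-0.39}$. Fix $y=ly'$, with $y'$ primitive and $l\ge1$. The number $\langle\zeta_0,y'\rangle$ lies in a fixed translate of $\mathbb Z$. By (18) it has at most $1+CR^2\theta^2/l$ possible values, and the 1 can be absorbed because $l\le|y|^2\le36R^2\theta^2$. Each value determines a line containing at most $CR/|y'|$ sites of $\mathcal D$.

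Thus at most $CR^3\theta^2/|y|$ sites $\zeta_0$ satisfy (18). Summing over $|y|\le6R\theta$ gives

$$\sum_{\zeta_0\in\mathcal D}|\mathcal C_{\theta_1}(\zeta_0)|\le CR^4\theta_1^3.$$

Let $\mathcal X$ be the set of $\zeta_0\in\mathcal D$ with $|\mathcal C_{\theta_1}(\zeta_0)|>1/s$. Then

$$s|\mathcal X|\le Cs^2R^4\theta_1^3\le Cp^{0.85}.$$

**Step 3: Typical vectors.** Call $\mathbf b$ typical if it has:

- at most $8\tau$ active sites in $\mathcal C_{\theta_2}(\zeta_0)$ for each $\zeta_0\in\mathcal D$;
- at most $8\tau$ active sites in $\mathcal C_{\theta_1}(\zeta_0)$ for each $\zeta_0\in\mathcal D\setminus\mathcal X$;
- at most $p^{0.86}$ active sites in $\mathcal X$.

All these sites are within $4R\le R_s$ of the origin. A hypergeometric variable $X$ satisfies $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$, by Chernoff's bound and [18]. Each of the caps has bounded expected weight, and there are at most $C2^{2\tau}$ of them. Hence $\mathbf b$ is typical with probability at least $1-C2^{-6\tau}$.

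Let typical $\mathbf b,\mathbf b'$ differ on $\mathcal D$. Inequality (16), with $t=16\tau$ and $\theta=\theta_2$, gives $\|G\|\ge2^{-Cp^{0.508}}$. This proves property 1. If they also agree on $\mathcal X$, then $\zeta_0\notin\mathcal X$, and we may use $\theta_1$ to obtain

$$\|G\|\ge2^{-Cp^{0.393}}. \tag{19}$$

**Step 4: Signatures.** Take the Taylor coefficients of $f_{\mathbf b}$ at 0 of total degree at most $p^{0.4}$, and multiply them by $2^{p^{0.4}/2}$. The signatures are the shifted roundings of this vector, as defined in Appendix B. There are fewer than $p$ of them. Cauchy's estimate and the shifting fact give property 2.

If $\mathbf b$ and $\mathbf b'$ share the value of a signature, then summing the Taylor series gives

$$\|G\|\le p\,2^{-p^{0.4}/2}+2^{-p^{0.4}},$$

which is smaller than the bound in (19). Among typical vectors with this value, the restriction to $\mathcal X$ therefore determines the restriction to $\mathcal D$. There are at most $(|\mathcal X|+1)^{p^{0.86}}\le2^{p^{0.87}}$ typical restrictions to $\mathcal X$. This proves property 3. ∎

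## Appendix D: Proof of Corollary 2

Group the blocks into rectangular windows with between $p$ and $3p$ blocks along each side. If the region is too small for this, use one window. The *margin* of a window consists of the sites outside it and within distance $R_s$ of it. Since $s\ge s_0$, a window has at most $Cp^{3.01}$ sites and its margin has at most $Cp^{2.505}$.

In each window, apply the sitewise MAP rule to the readings of the sensors in that window. These depend only on the window and its margin. On these $n'$ sites, a restriction of weight $j$ has prior probability $k^{\underline j}(n-k)^{\underline{n'-j}}/n^{\underline{n'}}$, where underlines denote falling factorials. Enumerating all restrictions gives the stated running time.

To bound the errors, repeat Sections IV-A to IV-C within one window. Draw $\mathbf b'$ from the posterior given all positions and the readings in the window, and restrict both vectors to the window and its margin. The only change is an extra term $Cp^{2.505}$ in (4), for the unknown margin. This term is absent if there is only one window.

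By (8), the bound on $U$ increases by at most $Cp^{1.605}$, in a window of at least $p^2$ blocks. The total expected number of errors is therefore at most $k2^{-\tau}+Cnp^{-0.395}\le kp^{-1/3}$. ∎
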